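# Tight bounds on the number of broadcast signals for exact dynamic consensus and multi-leader tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how many real signals each robot must broadcast so that a network recovers, exactly and after a prescribed time, the geometric center of leaders moving in $\mathbb R^d$ with a bounded derivative of given order. The network is fixed, connected and undirected, and communication is continuous in time. Each robot resolves its own discontinuities, which models independently perturbed links. Our lower bounds hold for all finite-dimensional semialgebraic protocols, including sliding-mode protocols with rational exponents. In this class, scalar dynamic average consensus needs one signal if some robot is adjacent to all others, and exactly two otherwise. If, in addition, each estimate is determined by what its robot measures and receives, the worst-case minimum in $\mathbb R^d$ is $2d$. This number is attained by an observer that is robust to bounded link noise. We also show that one signal suffices if infinitely many time scales are allowed.

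**Keywords:** Dynamic consensus; Leader-follower; Sliding modes; Prescribed-time convergence; Communication lower bounds

## I. Introduction

Dynamic consensus protocols allow the members of a multi-agent system to track the average of time-varying signals by communicating only with neighbors [1]. Without a model of the signals, linear protocols generally leave a tracking error. Sliding modes remove this error in finite time when a bound is known on the first derivative [2] or on a higher one [3]–[5].

These tools also support multi-leader formation tracking. There, a Distributed Virtual Observer (DVO) gives every follower the geometric center of the leaders and its derivatives. The Modulated DVO (MDVO) of Aldana-López, Gómez-Gutiérrez, Aragüés and Sagüés [6] does so by a prescribed deadline. It modulates the inputs so that the EDCHO protocol [3] starts at consensus.

A main attraction of this family of protocols is its communication cost. Each robot broadcasts one real per averaged signal, whatever the order, so MDVO uses four reals in $\mathbb R^3$. However, the analysis relies on the two ends of an edge taking opposite values for the set-valued term $\operatorname{sign}(0)$. At consensus, all robots broadcast the same signal. The information about individual inputs is then carried by these values, which are never transmitted. We show that an arbitrarily small bias on the links makes the error of MDVO unbounded.

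Other designs gain robustness by broadcasting two variables per signal [1], [7], [8]. With a single leader, on the other hand, one variable gives both exactness and robustness to noise [9]. Thus, one may hope that a better nonlinear design can average several signals at that same cost.

We show that no finite-dimensional semialgebraic design can do so on general graphs, and we find the minimum cost. In the model of Section II, the contributions are as follows.

- **Lower bounds.** When every robot has an input, such a protocol can use one real per coordinate only if some robot is adjacent to all others. If estimates are determined by measured and received signals, some multi-leader networks require $2d$ reals (Theorem 1).
- **A matching observer.** With $2d$ reals, identical robots that know a bound on the network size achieve prescribed-time exactness and robustness to link noise (Theorem 2).
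- **The role of finite dimension.** An infinite-dimensional protocol gives the same guarantees with one real (Theorem 3).

### A. Notation

Fix an integer $m\ge1$, and let $n=m+1$ and $\alpha_\mu=(m-\mu)/n$. For $\alpha>0$, let $\lceil x\rfloor^\alpha=|x|^\alpha\operatorname{sign}(x)$. Let $\lceil x\rfloor^0=\operatorname{sign}(x)$ for $x\ne0$ and $\lceil0\rfloor^0=[-1,1]$. Equations containing this term are inclusions. These maps act componentwise on vectors. The vector of ones is $\mathbf 1$. A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities.

## II. Problem statement

Consider $N\ge2$ robots on a fixed, connected, undirected graph $\mathcal G$, with neighbor sets $\mathcal N_i$ and Laplacian $Q$. The closed neighborhood of $i$ is $\mathcal N_i\cup\{i\}$. A *hub* is a robot adjacent to all others. The robots share a clock and a deadline $T_c>0$.

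There are $N_L\ge1$ leaders, with positions $p_i(t)\in\mathbb R^d$. A leader has local signal $s_i=p_i$ and label $\ell_i=1$. A follower has $s_i=0$ and $\ell_i=0$. The reference is
$$\bar p(t)=\frac1{N_L}\sum_{i=1}^N s_i(t).$$
The case $N_L=N$ is the standard dynamic average consensus problem.

**Assumption 1.** The leader positions are of class $\mathcal C^n$. For known $L_0,\dots,L_n>0$, they satisfy $\|p_i^{(\mu)}\|_\infty\le L_\mu$ on $[0,T_c]$ for $0\le\mu\le m$, and $\|p_i^{(n)}\|_\infty\le L_n$ at all times.

As in [6], robot $i$ broadcasts a single vector $a_i(t)\in\mathbb R^{N_a}$ to all its neighbors. It receives $r_i=(r_{ij})_{j\in\mathcal N_i}$ and produces estimates $\hat p_i=(\hat p_{i,0},\dots,\hat p_{i,m})$. A protocol specifies the *runs* of each robot, namely the tuples $(s_i,r_i,a_i,\hat p_i)$ that its own equations allow on intervals $[0,\tau)$, $T_c<\tau\le\infty$.

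**Definition 1.** An *$\varepsilon$-execution* consists of one run per robot, on a common interval, such that Assumption 1 holds and
$$r_{ij}(t)=a_j(t)+\nu_{ij}(t)$$
for measurable noises with $\|\nu_{ij}(t)\|_\infty\le\varepsilon$ for all $t$.

Thus, robots interact only through their broadcasts, and each selects the values of its own set-valued terms. Such terms model the limiting effect of small perturbations [10], and these perturbations differ between robots. For instance, if $|y_i-y_j|<\varepsilon$, link noise can give any two signs to $y_i-y_j-\nu_{ij}$ and $y_j-y_i-\nu_{ji}$.

**Definition 2.** A protocol is an *exact DVO* if every leader motion on $[0,\infty)$ satisfying Assumption 1 admits a $0$-execution, and every $0$-execution satisfies $\hat p_{i,\mu}=\bar p^{(\mu)}$ for all $i,\mu$ and almost all $t\ge T_c$.

It is *robust* if, moreover, there are $C,\varepsilon_0>0$ with the following property. For every such motion and all noises bounded by $\varepsilon\le\varepsilon_0$, executions exist on $[0,\infty)$, and all executions satisfy
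$$\|\hat p_{i,\mu}(t)-\bar p^{(\mu)}(t)\|_\infty\le C\varepsilon^{(n-\mu)/n}\quad\text{for almost all }t\ge T_c.\tag{1}$$

The exponents in (1) are those of Levant's differentiator [11].

**Definition 3.** A protocol is *semialgebraic* if each robot operates as follows. On $[0,T_c]$, it follows an arbitrary local rule that ends in a finite-dimensional state $z_i(T_c)$. Afterwards, its runs are all the continuations, with $z_i$ locally absolutely continuous, that satisfy
$$\big(t,z_i,\dot z_i,s_i,\dots,s_i^{(n)},r_i,a_i,\hat p_i\big)\in\mathcal R_i\quad\text{for almost all }t,\tag{2}$$
where $\mathcal R_i$ is a semialgebraic set.

This class allows signs, rational powers, saturations, maxima, adaptive gains and direct feedthrough. Sinusoidal or exponential gains can be generated by additional states. It contains the protocols of [2]–[4], [6] and [9].

**Definition 4.** A protocol is *determinate* if, for every $i$, any two $0$-executions with the same $s_i$ and $r_i$ have the same $\hat p_{i,0}$ for almost all $t\ge T_c$.

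This holds whenever the estimate of a robot is a function of the signals it measures and receives. Our goal is to find the least $N_a$ for which an exact DVO exists.

## III. Broadcast requirements of exact dynamic consensus

We first examine the existing solution. With link noise, a scalar block of MDVO or EDCHO with continuous inputs $\sigma_i$ reads
$$\dot x_{i,\mu}=x_{i,\mu+1}+k_\mu\sum_{j\in\mathcal N_i}\lceil y_i-y_j-\nu_{ij}\rfloor^{\alpha_\mu},\qquad y_i=\sigma_i-x_{i,0},\tag{3}$$
where $0\le\mu\le m$, $x_{i,m+1}=0$ and $x_{i,\mu}(0)=0$. Let $\bar\sigma$ be the average of the $\sigma_i$.

**Proposition 1.** Let $\nu_{ij}\equiv\varepsilon>0$ on all links. For any positive gains and any Filippov solution of (3), the error $\max_i|y_i-\bar\sigma|$ is unbounded on $[0,\infty)$.

*Proof.* Let $X_\mu=\sum_ix_{i,\mu}$, and let $\delta_e$ be the difference of $y$ across edge $e$. Then
$$\dot X_\mu=X_{\mu+1}-k_\mu\sum_e\big(\lceil\delta_e+\varepsilon\rfloor^{\alpha_\mu}-\lceil\delta_e-\varepsilon\rfloor^{\alpha_\mu}\big).$$
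Every summand is nonnegative, so $X_m,\dots,X_1\le0$. Suppose the error is bounded. Then each $\delta_e$ is bounded and, since $\alpha_0>0$, the summands for $\mu=0$ have a positive lower bound. Hence $X_0\to-\infty$. This contradicts $X_0=\sum_i(\bar\sigma-y_i)$. ∎

The main result limits what any semialgebraic redesign can achieve.

**Theorem 1.** Every semialgebraic exact DVO on $\mathcal G$ satisfies the following.

(a) If $N_L=N$, then $N_a\ge d$. If, moreover, $\mathcal G$ has no hub, then $N_a\ge d+1$.

(b) If $N_L=N$ and $k$ robots have pairwise disjoint closed neighborhoods, then
$$N_a\ge d+\frac{(k-1)d}{N}.$$

(c) Let $\mathcal G$ consist of any connected graph of $N_L\ge2$ leaders, with one follower of degree one attached to each leader. If the DVO is determinate, then
$$N_a\ge 2d-\frac d{N_L}.$$

*Proof.* See Appendix C, which uses the results of Appendices A and B. ∎

**Remark 1.** In Theorem 1, the robots may know the graph, run different algorithms, and use any finite number of states. Only the position estimates are used. Since $T_c$ is arbitrary, the bounds apply to any finite worst-case settling time.

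**Remark 2.** The difficulty is that a scalar function of time can encode many others, as Theorem 3 shows, and solutions of (2) may switch infinitely fast. The proof drives the leaders with a rough input. This forces the network into a region where it contains a smooth control system in which the leaders move freely. In that region, signals have ranks that can be counted.

**Remark 3.** Determinacy cannot simply be removed from (c), because relations such as (2) can guess and check. Color a rooted spanning tree with two colors. Each robot broadcasts the sum over its subtree and a guess for half of the coordinates of the total, the half depending on its color. Each robot requires the guesses of its tree neighbors to agree. The root also checks these guesses and its own against the total.

With local differentiators, this is an exact DVO with $\lceil3d/2\rceil$ reals. It is not implementable, since a robot has no run when a check fails. Part (b) shows that this count is optimal in the worst case: use the graphs of (c) with all robots as leaders, $k=N/2$ and $N>2d$.

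## IV. Multi-leader formation tracking

### A. A robust observer with $2d$ signals

Following [6], let $\kappa$ be a $\mathcal C^n$ modulating function, with $\kappa=0$ on $(-\infty,0]$ and $\kappa=1$ on $[1,\infty)$. MDVO spends a separate signal on computing $N_L/N$. We avoid this by modulating twice:
$$\sigma_i(t)=\Big[\kappa\big(\tfrac{2t}{T_c}\big)-\kappa\big(\tfrac{2t}{T_c}-1\big)\Big]\ell_i\mathbf 1+\kappa\big(\tfrac{2t}{T_c}-1\big)s_i(t).\tag{4}$$
Thus $\sigma_i$ starts at zero, equals $\ell_i\mathbf 1$ at $T_c/2$, and equals $s_i$ from $T_c$ on.

Robot $i$ has states $w_{i,\mu},u_{i,\mu}\in\mathbb R^d$ for $0\le\mu\le m$, all initially zero. It broadcasts $a_i=(w_{i,0},y_i)$ and receives $r_{ij}=(\tilde w_{ij},\tilde y_{ij})$. With $w_{i,m+1}=u_{i,m+1}=0$, the protocol is
$$\begin{aligned}
y_i&=\sigma_i-\sum_{j\in\mathcal N_i}(w_{i,0}-\tilde w_{ij}),\\
\dot w_{i,\mu}&=w_{i,\mu+1}+k_\mu\Big\lceil\sum_{j\in\mathcal N_i}(y_i-\tilde y_{ij})\Big\rfloor^{\alpha_\mu},\\
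\dot u_{i,\mu}&=u_{i,\mu+1}+k_\mu\lceil y_i-u_{i,0}\rfloor^{\alpha_\mu},\qquad \hat p_{i,\mu}=u_{i,\mu}/\hat\ell_i .
\end{aligned}\tag{5}$$
Initially, $\hat\ell_i=1$. At time $T_c/2$, it is set to a fraction $b/c$, with $1\le b\le c\le N_{\max}$, nearest to the first component of $u_{i,0}$. It is then held constant. Here, $N_{\max}\ge N$ is a known bound.

**Theorem 2.** There are gains $k_0,\dots,k_m>0$ such that (4)–(5) is a robust exact DVO for every connected graph with $2\le N\le N_{\max}$ and every nonempty set of leaders. It is semialgebraic and determinate, with $N_a=2d$. The gains and the constants $C,\varepsilon_0$ depend only on $m$, $N_{\max}$, $T_c$, $\kappa$ and $L_0,\dots,L_n$.

*Proof.* See Appendix D. ∎

**Corollary 1.**

(i) For $d=1$ and $N_L=N$, the least $N_a$ of a semialgebraic exact DVO on $\mathcal G$ is $1$ if $\mathcal G$ has a hub, and $2$ otherwise.

(ii) Let $N_{\max}\ge2d+2$. The least $N_a$ for which every connected network of at most $N_{\max}$ robots, with any nonempty set of leaders, admits a determinate semialgebraic exact DVO is $2d$.

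Both statements remain true if the DVO is also required to be robust.

*Proof.* The lower bounds follow from Theorem 1(a), and from Theorem 1(c) with $N_L=d+1$. Theorem 2 gives the upper bounds $2$ and $2d$. If there is a hub in (i), the other robots broadcast their signals and the hub broadcasts the average. Each robot multiplies this average by $\kappa(t/T_c)$ and feeds it to the differentiator in the last line of (5), with $\hat\ell_i=1$. Lemma 4 in Appendix D then gives (1). ∎

**Remark 4.** The correction in the first line of (5) is $Qw_0$ up to instantaneous noise, and its sum over the network is zero by construction. Thus, noise cannot accumulate in the average as it does in (3). The mean of the $w_{i,0}$ is not regulated. Like the leader positions, it may grow as $t^n$, but it does not affect the estimates.

### B. Formation tracking

Let a follower have dynamics $p_i^{(m)}=U_i$ and a desired constant offset $o_i$. We use the controller of [6],
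$$U_i=\hat p_{i,m}+\rho_0o_i-\sum_{\mu=0}^{m-1}\rho_\mu\big(p_i^{(\mu)}-\hat p_{i,\mu}\big),$$
where $\rho_m=1$ and $\sum_{\mu=0}^m\rho_\mu\lambda^\mu$ is Hurwitz.

**Corollary 2.** With the observer of Theorem 2 and $\varepsilon\le\min(1,\varepsilon_0)$, the formation error $e_i=p_i-\bar p-o_i$ satisfies $\limsup_{t\to\infty}\|e_i\|_\infty\le C'\varepsilon^{1/n}$, with $C'$ independent of $\varepsilon$.

*Proof.* The estimates are bounded on $[0,T_c]$. Afterwards,
$$\sum_{\mu=0}^m\rho_\mu e_i^{(\mu)}=\sum_{\mu=0}^m\rho_\mu\big(\hat p_{i,\mu}-\bar p^{(\mu)}\big).$$
This is a stable linear system whose input is bounded through (1). ∎

### C. An infinite-dimensional observer with one signal

The restriction on the protocol class in Theorem 1 cannot be dropped.

**Theorem 3.** For every $d$ and $N_{\max}$, there is an infinite-dimensional, determinate, robust exact DVO with $N_a=1$ and Lipschitz broadcasts. All robots run the same algorithm. It works for every connected graph with $2\le N\le N_{\max}$ and every nonempty set of leaders.

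*Proof.* See Appendix E. ∎

This protocol uses arbitrarily fast time scales and is not intended for implementation.

## V. Examples

### A. Herding in three dimensions

Consider four connected shepherds in $\mathbb R^3$, each with one sheep that communicates only with it. The shepherds have twelve degrees of freedom, which their broadcasts must jointly determine. In a determinate semialgebraic DVO, each shepherd also spends three signals on giving the center to its sheep. Hence $3+4(N_a-3)\ge12$, so the six signals of (5) are necessary. Two shepherds already require five signals, one more than MDVO uses.

### B. Cooperative estimation on a ring

Let four sensors on a ring average scalar measurements of a target. In the ideal solutions of an MDVO block, all of them broadcast $\kappa(t/T_c)\bar p(t)$. Replacing $(p_1,p_2)$ by $(p_1+\varphi,p_2-\varphi)$ changes no broadcast. We may therefore combine the new run of sensor 1 with the old runs of the others. This gives a $0$-execution in which the average has moved by $\varphi/4$ while no estimate has changed.

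By Corollary 1, a semialgebraic exact DVO on this ring needs two signals. Adding a diagonal creates a hub and lowers the minimum to one.

## VI. Comparison with related works

Theorem 1 does not contradict the convergence results of [2]–[6]. These concern ideal links and one selection of the sign per edge, a convention made explicit in [5]. The single-leader observer of [9] and the affine formation observer of [5] use one signal per coordinate, but neither gives all robots an average of several leaders. Self-healing algorithms [12] and scalar communication schemes [13] address asymptotic convergence to the solution of a static problem. To our knowledge, no lower bound on $N_a$ was available for nonlinear exact dynamic consensus.

The exchange of runs used in Appendix C is classical in work on message spaces [14], communication complexity [15] and local certification [16]. Those works treat static data. Ranks of smooth control systems are due to Fliess [17] and to Di Benedetto, Grizzle and Moog [18], and Lemma 3 adapts their ideas. Lemma 1 is in the spirit of true roughness [19]. The new steps are the reduction of an arbitrary semialgebraic inclusion to a reachable smooth system with free inputs, and the resulting network bounds.

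Placing a Laplacian after the integrators, as in (5), comes from robust average estimators [7], [8]. Modulation and the ratio of averages come from [6]. Lemma 4 uses the Lyapunov construction of [5]. We include its proof because we need noise bounds and gains common to several graphs. Theorem 3 combines the Faber–Schauder basis with the ideas of superposition coding [20] and successive refinement [21].

## VII. Conclusion

For finite-dimensional semialgebraic protocols in which robots interact only through broadcasts, exact scalar dynamic average consensus takes two signals on every connected graph without a hub. For determinate protocols in this class, the worst-case cost of multi-leader tracking in $\mathbb R^d$ is $2d$. A prescribed deadline and robustness to link noise add nothing to these counts. For $d\ge2$, the minimum on each individual graph remains open. So does the worst-case minimum for robust semialgebraic protocols without determinacy, which lies between $\lceil3d/2\rceil$ and $2d$.

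## Appendix

### A. A smooth family of executions

A *Nash* map or manifold is one that is analytic and semialgebraic. We use the following standard facts [22], [23].

- Projections of semialgebraic sets are semialgebraic and admit semialgebraic sections.
- A semialgebraic set has the same dimension as its Zariski closure. It is a finite union of *cells*, that is, Nash submanifolds Nash diffeomorphic to open cubes.
- A semialgebraic map on a Nash manifold is Nash outside a closed semialgebraic subset of lower dimension.
- The zero set of a nonzero Nash function on a connected Nash manifold has lower dimension.

Fix a semialgebraic exact DVO. Let $p\in\mathbb R^q$, with $q=dN_L$, stack the leader positions. Put
$$v=p^{(n)},\qquad x=(t,z_1,\dots,z_N,p,\dots,p^{(m)}).$$
Substitute $r_{ij}=a_j$ in (2). Append $\dot t=1$, the integrator equations for $p$, and $\|v\|_\infty\le L_n$. This gives a semialgebraic set $\mathcal R$ such that, after $T_c$, the $0$-executions are described by
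$$(x,\dot x,v,a,\hat p)\in\mathcal R\quad\text{for almost all }t,$$
with $x$ locally absolutely continuous and $v$ continuous.

Let the leaders rest until $T_c$ and then move with
$$v(t)=L_n\sum_{j\ge1}A_j\sin\big(\omega_j(t-T_c)\big)\,\mathbf e_{k(j)},\qquad A_j=2^{-j^2},\quad\omega_j=2^{j^3},$$
where $\mathbf e_{k(j)}$ runs cyclically through the standard basis of $\mathbb R^q$. This motion satisfies Assumption 1. Fix a $0$-execution for it, called the *reference execution*, and consider only times $t>T_c$.

**Lemma 1.** Let $P(x,v)$ be a polynomial. Along the reference execution, at almost every time with $P(x(t),v(t))=0$, the polynomial $P(x(t),\cdot)$ is identically zero.

*Proof.* Let $Z$ be this set of times. It suffices to show that each $\partial P/\partial v_k$ vanishes almost everywhere on $Z$. Iteration then gives the same for all higher derivatives in $v$.

Let $t$ be a density point of $Z$ at which $x$ is differentiable. Suppose that $c=\partial P/\partial v_k\neq0$ there. Let $j\to\infty$ with $k(j)=k$, and put $I_j=[t,t+2\pi/\omega_j]$.

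On $I_j$, the state $x$ varies by $O(1/\omega_j)$. The terms of $v$ with index below $j$ vary by $O(\omega_{j-1}/\omega_j)$, and those above $j$ vary by $O(A_{j+1})$. All three quantities are $o(A_j)$. Hence, uniformly for $t'\in I_j$,
$$P(x(t'),v(t'))=cL_nA_j\big[\sin\omega_j(t'-T_c)-\sin\omega_j(t-T_c)\big]+o(A_j).$$
The bracket has modulus at least $1/2$ on at least one third of $I_j$. For large $j$, those times are outside $Z$. This contradicts the choice of $t$. ∎

**Lemma 2.** There are a cell $M$, a connected open semialgebraic set $\mathcal U\subseteq M\times\mathbb R^q$, and Nash maps $f,a,\hat p$ on $\mathcal U$ such that:

(i) $f(x,v)\in T_xM$ and $(x,f,v,a,\hat p)\in\mathcal R$ throughout $\mathcal U$;

(ii) the reference execution visits $\mathcal U$, and no nonzero Nash function on $\mathcal U$ vanishes at all the visited points.

*Proof.* Call a set *frequent* if the reference execution lies in it for a set of times of positive measure. Among the frequent semialgebraic sets in $x$-space, choose one, $M$, of least dimension. After decomposing it, we may assume that $M$ is a cell.

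We claim that no semialgebraic $Y\subset M\times\mathbb R^q$ of lower dimension is frequent. The Zariski closure of $Y$ cannot contain $M\times\mathbb R^q$. Thus, some polynomial $P=\sum_\beta P_\beta(x)v^\beta$ vanishes on $Y$ and has a coefficient $P_\beta$ that is not identically zero on $M$. If $Y$ were frequent, Lemma 1 would make $M\cap\{P_\beta=0\}$ frequent. This contradicts the choice of $M$.

For almost every $t$ with $x(t)\in M$, the derivative $\dot x(t)$ exists and $t$ is a limit of other such times. Then $\dot x(t)\in T_{x(t)}M$. Therefore, the semialgebraic set
$$S=\{(x,v)\in M\times\mathbb R^q:\ (x,f,v,a,\hat p)\in\mathcal R\text{ for some }f\in T_xM,\ a,\ \hat p\}$$
is frequent. Choose $f,a,\hat p$ semialgebraically on $S$.

After removing a set of dimension less than $\dim M+q$, the set $S$ becomes a finite union of connected open semialgebraic sets on which this choice is Nash. By the claim, one of them is frequent. Call it $\mathcal U$. Applying the claim to zero sets gives (ii). ∎

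Consequently, we may stop the reference execution at any visited point of $\mathcal U$ and continue along any smooth solution of
$$\dot x=f(x,v)\tag{6}$$
in $\mathcal U$ that starts at that point. The result is again a $0$-execution.

### B. The rank of a family of signals

Use Nash coordinates on $M$, still denoted by $x$. Let $\mathcal A$ be the ring of polynomials in variables $v^{(1)},v^{(2)},\dots$ with Nash coefficients on $\mathcal U$. It is an integral domain. Let $K$ be its fraction field, with the derivation
$$D=f\cdot\partial_x+\sum_{k\ge0}v^{(k+1)}\cdot\partial_{v^{(k)}},\qquad v^{(0)}=v.$$
Let $\Omega$ be the $K$-vector space whose basis consists of the components of $\mathrm dx,\mathrm dv,\mathrm dv^{(1)},\dots$. The rule
$$D(\phi\,\mathrm d\psi)=(D\phi)\,\mathrm d\psi+\phi\,\mathrm dD\psi$$
makes $\Omega$ a module over the ring $K[D]$ of differential operators. It is generated by $\mathrm dx$ and $\mathrm dv$. For a list $h$ in $\mathcal A$, let $\Omega_h$ be the submodule generated by $\mathrm dh$.

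The ring $K[D]$ is an Ore domain [24]. Extending scalars to its skew field of fractions turns $\Omega$ into a vector space $\mathcal V$. Write $[\phi]$ for the image of $\mathrm d\phi$. This construction has two standard properties:

- The classes of a list $h$ are independent exactly when all the $\mathrm dD^kh_j$ are $K$-independent.
- We have $[\phi]\in\operatorname{span}[h]$ exactly when a nonzero operator maps $\mathrm d\phi$ into $\Omega_h$.

Since $\Omega/\Omega_v$ is finite-dimensional over $K$, the list $[v]$ is a basis of $\mathcal V$. Since $D^np=v$, so is $[p]$. In particular, $\dim\mathcal V=q$.

Let $h$ be a list of broadcast components, and let $g$ be a real linear combination of components of $p$. These are Nash functions on $\mathcal U$. Say that $h$ *determines* $g$ if any two $0$-executions on the same interval with identical $h$ have identical $g$ for $t\ge T_c$.

**Lemma 3.** If $h$ determines $g$, then $[g]\in\operatorname{span}[h]$.

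*Proof.* Suppose otherwise. Let $\eta$ be a maximal sublist of $h$ with independent classes. Complete $(\eta,g)$ with components of $v$ to a list $\zeta$ whose classes form a basis of $\mathcal V$. Write $\zeta^{[k]}=(\zeta,D\zeta,\dots,D^k\zeta)$. We will show that $\zeta$ can be prescribed freely along executions.

*Step 1: local coordinates.* Each of the finitely many generators of $\Omega/\Omega_\zeta$ is annihilated by a nonzero operator. Hence this quotient is finite-dimensional over $K$. Choose variables $\xi$ among $x,v,v^{(1)},\dots$ whose differentials give a basis of it. Then $\mathrm d\xi,\mathrm d\zeta,\mathrm dD\zeta,\dots$ form a $K$-basis of $\Omega$.

For each entry $\phi$ of $h$, there is a least $k_\phi\ge0$ such that $\mathrm dD^{k_\phi}\phi$ is a $K$-combination of $\mathrm d\phi,\dots,\mathrm dD^{k_\phi-1}\phi$ modulo $\Omega_\eta$. Take $k$ so large that these relations involve only $\eta^{[k]}$, and that $\mathrm dx,\mathrm dv,\mathrm dD\xi$ are combinations of $\mathrm d\xi$ and $\mathrm d\zeta^{[k]}$.

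The lists $(\xi,\zeta^{[k+1]})$ and $(\phi,\dots,D^{k_\phi-1}\phi,\eta^{[k]})$ have independent differentials. Choose a nonzero maximal minor of each Jacobian. Their product is a nonzero element of $\mathcal A$. By Lemma 2(ii), one of its coefficients is nonzero at a visited point $(x(t_0),v(t_0))$. We can therefore choose values of $v^{(1)},v^{(2)},\dots$ that complete this point to a point $J$ where all these minors are nonzero.

By the constant rank theorem, there are analytic maps such that, near $J$,
$$x=X(\xi,\zeta^{[k]}),\qquad v=V(\xi,\zeta^{[k]}),\qquad D\xi=\Xi(\xi,\zeta^{[k]}),\tag{7}$$
$$D^{k_\phi}\phi=H_\phi(\phi,\dots,D^{k_\phi-1}\phi,\eta^{[k]}).\tag{8}$$
Let $l$ bound the orders of the derivatives of $v$ on which the terms of these identities depend.

*Step 2: prescribing $\zeta$.* Let $\zeta_*(t)$ be any polynomial curve whose derivatives up to order $k+l+1$ at $t_0$ equal $\zeta^{[k+l+1]}(J)$. Solve $\dot\xi=\Xi(\xi,\zeta_*^{[k]})$ from $\xi(J)$, and define $x(t),v(t)$ by $X,V$.

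Since $(\xi,\zeta^{[k+1]})$ is a submersion at $J$, (7) implies that
$$\partial_\xi X\,\Xi+\sum_{j=0}^k\partial_{\zeta^{(j)}}X\,\zeta^{(j+1)}=f(X,V),\qquad\zeta(X,V)=\zeta^{(0)}$$
are local identities in the independent variables $(\xi,\zeta^{[k+1]})$. Thus, for a short time, $(x(t),v(t))$ solves (6) and has $\zeta=\zeta_*$.

Applying $D$ repeatedly to $v=V$ produces the same formulas as differentiating $v(t)$ in time. Hence the derivatives of $v(t)$ up to order $l$ at $t_0$ are those specified by $J$. Therefore, (8) holds along this solution, with initial values fixed by $J$. By uniqueness for (8), the whole list $h$ depends only on the $\eta$-part of $\zeta_*$.

Now add $(t-t_0)^{k+l+2}$ to the $g$-entry of $\zeta_*$. The original and modified curves give two continuations of the reference execution with identical $h$ and different $g$. This is a contradiction. ∎

### C. Proof of Theorem 1

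Let $\mathcal V_i=\operatorname{span}[a_i]$ and $\mathcal T=\operatorname{span}[\bar p]$. Then $\dim\mathcal V_i\le N_a$ and $\dim\mathcal T=d$.

Let $S$ be a nonempty proper subset of the robots. Let $\partial S$ consist of both endpoints of every edge leaving $S$. Consider two $0$-executions, one marked with primes, in which the broadcasts of $\partial S$ coincide. Take the primed runs on $S$ and the unprimed runs elsewhere. All links remain consistent, so this is a $0$-execution.

In this execution, robots in $S$ output $\bar p'$ and the others output $\bar p$. Exactness and continuity of the leader positions give
$$\bar p'=\bar p=\bar p+\frac1{N_L}\sum_{i\in S}(s_i'-s_i),\qquad t\ge T_c.$$
Thus, the broadcasts of $\partial S$ determine both $\bar p$ and $\sum_{i\in S}s_i$. By Lemma 3,
$$\mathcal T+\operatorname{span}\Big[\sum_{i\in S}s_i\Big]\subseteq\sum_{j\in\partial S}\mathcal V_j.\tag{9}$$

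(a) For $S=\{i\}$, the set $\partial S$ is the closed neighborhood of $i$. Applying (9) to every $i$ gives $\sum_j\mathcal V_j=\mathcal V$. This space has dimension $Nd$, so $N_a\ge d$.

If $N_a=d$, the sum is direct. A nonzero element of $\mathcal T$ then has a unique decomposition, with a nonzero component in some $\mathcal V_j$. By (9), this $j$ belongs to every closed neighborhood. Hence $j$ is a hub.

(b) For each of the $k$ disjoint closed neighborhoods $B$, the space $\sum_{j\in B}\mathcal V_j$ contains $\mathcal T$. Its image in $\mathcal V/\mathcal T$ therefore has dimension at most $|B|N_a-d$. Each remaining robot contributes at most $N_a$. Thus $(N-1)d\le NN_a-kd$.

(c) Let $S$ consist of a leader and its follower. Then $\partial S$ contains only leaders. By (9), the spaces $\mathcal V_i$ of the leaders span $\mathcal V$.

The follower of leader $i$ has local signal zero and receives only $a_i$. By determinacy and exactness, $a_i$ determines $\bar p$. Lemma 3 gives $\mathcal T\subseteq\mathcal V_i$. Counting dimensions modulo $\mathcal T$ yields
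$$(N_L-1)d\le N_L(N_a-d).\qquad∎$$

### D. Proof of Theorem 2

**Lemma 4.** Let $A$ be an injective linear map from a Euclidean space to some $\mathbb R^l$, and let $\Delta>0$. There are $k_0,\dots,k_m,C>0$ with the following property. If $\|\delta(t)\|\le\Delta$ and $\|\eta(t)\|\le\varepsilon$, then every solution of
$$\begin{aligned}\dot e_\mu&=e_{\mu+1}-k_\mu A^T\lceil Ae_0+\eta\rfloor^{\alpha_\mu},\quad 0\le\mu<m,\\ \dot e_m&\in\delta-k_mA^T\lceil Ae_0+\eta\rfloor^0\end{aligned}\tag{10}$$
starting at zero satisfies $\|e_\mu(t)\|\le C\varepsilon^{(n-\mu)/n}$ for all $t\ge0$. The same constants can be chosen for all maps $A$ in a given finite family.

*Proof.* Let $g_{-1}(\xi)=\xi$, and let $g_\mu(\xi)=A^T\lceil A\xi\rfloor^{\alpha_\mu}$ for $0\le\mu<m$. Each $g_\mu$ is the gradient of a positive definite, strictly convex function $F_\mu$, homogeneous of degree $1+\alpha_\mu$. Its inverse is the gradient of the convex conjugate $F_\mu^*$. On a ball of radius $R$, the map $g_\mu$ is strongly monotone with constant proportional to $R^{\alpha_\mu-1}$. Hence, on that ball,
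$$\|\xi-\xi'\|\le C_1R^{1-\alpha_\mu}\|g_\mu(\xi)-g_\mu(\xi')\|.\tag{11}$$

Put $k_{-1}=1$ and $\lambda_\mu=k_\mu/k_{\mu-1}$. Define $\xi=(\xi_0,\dots,\xi_m)$ by
$$z_\mu=e_\mu/k_{\mu-1}=g_{\mu-1}(\xi_\mu),$$
and set $\xi_{m+1}=0$. Choose $c>0$ with $\|Ay\|_1\ge2c\|y\|$ for all $y$. We will ensure that $k_m\ge\Delta/c$. Then $\dot z_\mu=\lambda_\mu b_\mu$, where
$$b_\mu=g_\mu(\xi_{\mu+1})-A^T\lceil A\xi_0+\eta\rfloor^{\alpha_\mu}\ \ (\mu<m),\qquad b_m\in c\mathbb B-A^T\lceil A\xi_0+\eta\rfloor^0,$$
and $\mathbb B$ is the closed unit ball.

By (11), $\xi$ is locally absolutely continuous. When $\|\eta\|\le\|\xi\|$, it satisfies $\|\dot\xi_\mu\|\le C_2\lambda_\mu\|\xi\|^{\alpha_0}$, with $C_2$ independent of the gains.

Consider
$$W_\mu=F_{\mu-1}^*(z_\mu)+F_{\mu-1}(\xi_{\mu+1})-\langle z_\mu,\xi_{\mu+1}\rangle,\qquad W=\sum_{\mu=0}^mW_\mu^{\beta_\mu},\qquad\beta_\mu=\frac2{1+\alpha_{\mu-1}}\ge1.$$
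By the Fenchel–Young inequality, $W_\mu\ge0$, with equality exactly when $\xi_\mu=\xi_{\mu+1}$. Thus $W$ is continuous, positive definite and homogeneous of degree two in $\xi$. Moreover,
$$\dot W_\mu=\lambda_\mu\langle\xi_\mu-\xi_{\mu+1},b_\mu\rangle+\langle g_{\mu-1}(\xi_{\mu+1})-g_{\mu-1}(\xi_\mu),\dot\xi_{\mu+1}\rangle.$$

With the convention $W_0^0=1$, define
$$\begin{aligned}
P_\mu&=\beta_\mu W_\mu^{\beta_\mu-1}\max_{b_\mu}\langle\xi_\mu-\xi_{\mu+1},b_\mu\rangle,\\
R_\mu&=C_2\beta_\mu W_\mu^{\beta_\mu-1}\|g_{\mu-1}(\xi_{\mu+1})-g_{\mu-1}(\xi_\mu)\|\,\|\xi\|^{\alpha_0},\\
\Phi_m&=\lambda_mP_m,\qquad\Phi_\mu=\Phi_{\mu+1}+\lambda_{\mu+1}R_\mu+\lambda_\mu P_\mu\quad(\mu<m).
\end{aligned}$$
These functions are upper semicontinuous and homogeneous of degree $2-1/n$ in $(\xi,\eta)$. Whenever $\|\eta\|\le\|\xi\|$, we have $\dot W\le\Phi_0$ almost everywhere.

Set $\eta=0$, and let $S_\mu=\{\|\xi\|=1,\ \xi_0=\dots=\xi_\mu\}$. Take $\lambda_m=1$. The choice of $c$ gives $\Phi_m<0$ on $S_m$.

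Suppose that $\Phi_{\mu+1}<0$ on $S_{\mu+1}$. Since $R_\mu=0$ there, $\Phi_{\mu+1}+\lambda_{\mu+1}R_\mu$ is negative on a neighborhood of $S_{\mu+1}$. On $S_\mu$, strict monotonicity of $g_\mu$ gives $P_\mu\le0$, with equality only on $S_{\mu+1}$. By compactness, $\Phi_\mu<0$ on $S_\mu$ for all sufficiently large $\lambda_\mu$.

Choose $\lambda_{m-1},\dots,\lambda_0$ in this way, with $\lambda_0$ also large enough that $k_m=\prod_\mu\lambda_\mu\ge\Delta/c$. For a finite family of maps, take the largest threshold at each step.

Upper semicontinuity, compactness and homogeneity now give $c_1\in(0,1]$ such that $\Phi_0<0$ whenever $\|\eta\|<c_1\|\xi\|$. Hence $W$ cannot increase while $\|\xi\|>\varepsilon/c_1$. Since $\xi(0)=0$, it follows that $\|\xi(t)\|\le C_3\varepsilon$, including when $\varepsilon=0$. The formula $e_\mu=k_{\mu-1}g_{\mu-1}(\xi_\mu)$ gives the result. ∎

We now prove Theorem 2. For given inputs and noises, the dynamics in (5) are measurable in time and upper semicontinuous in the state. They have nonempty compact convex values and at most linear growth. Thus, solutions exist on $[0,\infty)$ [25].

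By Assumption 1 and the Leibniz rule, $\|\sigma_i^{(n)}\|_\infty\le\Theta$ for a constant $\Theta$ depending only on the design data. Also, $\sigma_i^{(\mu)}(0)=0$ for $\mu\le m$. Choose the gains by Lemma 4 with $\Delta=\sqrt{N_{\max}}\,\Theta$. Use the finite family consisting of the scalar map $A=1$ and the restrictions $Q|_{\mathbf 1^\perp}$ for all connected graphs with $2\le N\le N_{\max}$.

Work with one spatial coordinate and stack the robots. Let $\bar\sigma$ be the average of the $\sigma_i$, and put
$$e_\mu=\sigma^{(\mu)}-\bar\sigma^{(\mu)}\mathbf 1-Qw_\mu\in\mathbf 1^\perp.$$
The first line of (5) gives $y=\bar\sigma\mathbf 1+e_0+\nu$, with $\|\nu\|_\infty\le N\varepsilon$. The argument of the nonlinearity in the second line is therefore $Qe_0+\eta$, with $\|\eta\|_\infty\le3N^2\varepsilon$.

Hence $e$ starts at zero and satisfies (10), with $A=Q|_{\mathbf 1^\perp}$ and $\delta=\sigma^{(n)}-\bar\sigma^{(n)}\mathbf 1$. Lemma 4 gives $|y_i-\bar\sigma|\le C_4\varepsilon$.

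Next, the errors $\bar\sigma^{(\mu)}-u_{i,\mu}$ start at zero and satisfy (10), with $A=1$, $\delta=\bar\sigma^{(n)}$ and $\eta=y_i-\bar\sigma$. Thus,
$$|u_{i,\mu}-\bar\sigma^{(\mu)}|\le C_5\varepsilon^{(n-\mu)/n},\qquad t\ge0.$$

At time $T_c/2$, we have $\bar\sigma=N_L/N$. Distinct fractions with denominators at most $N_{\max}$ differ by at least $N_{\max}^{-2}$. So $\hat\ell_i=N_L/N$ whenever $C_5\varepsilon<1/(2N_{\max}^2)$. For $t\ge T_c$, we have $\bar\sigma=(N_L/N)\bar p$, and (1) follows. Taking $\varepsilon=0$ gives exactness.

After $T_c$, the equations are semialgebraic, with $\hat\ell_i$ as a constant state. In a $0$-execution, $\hat p_{i,0}=(N/N_L)\tilde y_{ij}$ after $T_c$ for any neighbor $j$. Hence the protocol is determinate. ∎

### E. Proof of Theorem 3

*A finite averaging routine.* Suppose each robot holds its label $\ell_i$ and an integer vector $c_i$, with $\|c_i\|_\infty\le2^n$ and $c_i=0$ for followers. Starting from $b_i=(c_i,\ell_i)$, iterate $b\leftarrow(N_{\max}I-Q)b$.

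The powers of $I-Q/N_{\max}$ converge to the averaging matrix. Thus, the ratio of the two parts of $b_i$ converges to $\sum_jc_j/N_L$. There are finitely many graphs and data. After a fixed number of iterations, rounding to the nearest fraction with denominator at most $N_{\max}$ therefore gives this ratio exactly.

All integers involved are bounded. The routine can thus be executed in a fixed number $B$ of rounds of one-bit broadcasts. Each bit depends only on local data and on bits received in earlier rounds. If corrupted bits cause an overflow or a division by zero, that operation returns zero.

*One time scale.* At level $j\ge0$, divide time into slots of length $2^{-j}$ and frames of length $H_j=B2^{-j}$. Here, let $\sigma_i(t)=\kappa(t/T_c)s_i(t)$, extended by zero to negative times. Let $\Theta>0$ bound $\|\sigma_i^{(n)}\|_\infty$.

Round each sample $\sigma_i(kH_j)/(\Theta H_j^n)$ to a nearest integer vector. The $n$-th backward differences of the rounded samples are bounded by $1+2^{n-1}\le2^n$. In frame $k$, run the routine on these differences, using one round per slot.

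If the bits are decoded correctly, repeated summation gives every robot the samples of $\pi(t)=\kappa(t/T_c)\bar p(t)$. They arrive with one frame of delay and with error at most $\Theta H_j^n/2$. Interpolate the latest $n$ available samples by a polynomial of degree at most $m$. Let $P_{j,\mu}(t)$ be its $\mu$-th derivative at the current time. Taylor's formula gives
$$\|P_{j,\mu}(t)-\pi^{(\mu)}(t)\|_\infty\le c\,2^{-j(n-\mu)},\tag{12}$$
where $c$ depends only on $n$, $B$ and $\Theta$.

*All scales on one signal.* Let $\Lambda_I$ be the tent function of height one supported on slot $I$. Let $b_{i,I}$ be the bit that robot $i$ sends in that slot. The robot broadcasts
$$a_i(t)=\sum_{j\ge0}2^{-nj}\sum_{I\text{ of level }j}b_{i,I}\Lambda_I(t).$$
This signal is Lipschitz because $n\ge2$.

On a slot $I$ of level $j$, coarser tents are affine. Finer tents vanish at its midpoint and endpoints. Hence the received value at the midpoint, minus the mean of the received values at the endpoints, equals $2^{-nj}b_{i,I}$ plus a noise term of modulus at most $2\varepsilon$. Comparing it with $2^{-nj}/2$ at the end of the slot decodes the bit correctly whenever $2^{-nj}>4\varepsilon$.

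A decoded bit depends only on the sent bit and the noise. Thus, each level evolves causally and independently of the others, and the execution exists and is unique.

*Combining the scales.* Fix $\mu$ and put $E_0=P_{0,\mu}$. Obtain $E_j$ by adding $P_{j,\mu}-E_{j-1}$ to $E_{j-1}$, after clipping each component of this increment at $\pm2c\,2^{-(j-1)(n-\mu)}$. The increments are summable, so we may define $\hat p_{i,\mu}=\lim_jE_j$.

If levels $0,\dots,J$ are decoded correctly, (12) shows that no clipping occurs up to level $J$. Then $E_J=P_{J,\mu}$, and
$$\|\hat p_{i,\mu}-\pi^{(\mu)}\|_\infty\le5c\,2^{-J(n-\mu)}.$$
For $0<\varepsilon<1/4$, take the largest $J$ with $2^{-nJ}>4\varepsilon$. Since $\pi=\bar p$ after $T_c$, this gives (1). For $\varepsilon=0$, let $J\to\infty$. Every estimate is a function of local and received signals, so the protocol is determinate. ∎
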